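# An exchange rate between cells and reads in the Poisson model of shallow single-cell RNA-seq

Claude

*Autonomous unpublished manuscript*

Sequencing designs are usually compared one estimation task at a time. Here we ask when one design can replace another for all tasks at once. We use the Poisson model with bounded expression and equal size factors. For a fixed number of genes and fixed depths $t<s$, we show that $n$ cells at depth $t$ can simulate $n(t/s)^{(1+o(1))k}$ cells at depth $s$ and no more, where $k\sim\log n/\log\log n$. For one gene at depths of order one, we also find the exact limiting error between nearby designs. The critical fraction of synthetic cells is $k^{-1/2}$, whereas that of synthetic reads is $k^{-3/2}$. An empirical Bayes procedure attains the limit.

---

Zhang, Ntranos and Tse<sup>1</sup> asked how a fixed number of reads should be divided among cells. For moments, inactive probabilities and several other quantities, they found that about one read per cell per gene is best. Later studies treated quantiles<sup>2</sup> and the whole distribution in Wasserstein distance<sup>3,4</sup> in related models, and reached different allocations. All of these answers require the task to be named in advance, although a dataset is often reused for questions that nobody anticipated.

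There is one familiar way to compare designs without naming a task. Discarding cells and reads turns a large experiment into an exact copy of a smaller one, and the real-data tradeoff curves of ref. 1 were produced in this way. But subsampling can only lower the number of cells and the depth. It cannot exchange one for the other, so it never relates two designs with the same budget. This suggests a question: **which other experiments can be simulated from the one that was performed?** The smallest possible simulation error is Le Cam's deficiency<sup>5,6</sup>. We know of no earlier study of it between sequencing designs.

The closest work concerns the value of additional observations<sup>7,8</sup>, recently developed as sample amplification<sup>9,10</sup>. It shows that $n$ draws from a distribution on $k$ symbols can be enlarged by order $n/\sqrt k$ draws, and it gives the exact error for the Gaussian location model. There, each observation has the same law before and after amplification. Good–Toulmin extrapolation<sup>11,12</sup> does change the depth, but it predicts summaries of the deeper experiment rather than producing a dataset. We let both design parameters change, and obtain the leading constant in the exchange rate and the exact transition profile near a given design.

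## Results

**Model overview.** We follow the hierarchical model of ref. 1 with size factors equal to one. The total relative abundance of the genes of interest is assumed to lie below a known cap. The depth $t$ is the expected number of their reads in a cell at that cap, and the expression distribution is otherwise arbitrary.

A simulator sees $n$ cells at depth $t$ and must output $m$ cells at depth $s$. The output need not contain the original cells. The deficiency $\delta\in[0,1]$ is the smallest worst-case total variation distance between this output and a real experiment. When $\delta\to0$, every analysis of the second design with a bounded loss can be matched using the first.

The scale of the problem is the number $k$ defined by

$$k\log(k/t)=\log n .\tag{1}$$

For shallow sequencing, this is to first order the largest count that one can expect to see in any cell.

**The exchange rate.** For a fixed number of genes and fixed depths $t<s$, the deficiency passes from 0 to 1 at

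$$m=n\,(t/s)^{(1+o(1))k}\tag{2}$$

(Theorem 2 in Methods). Doubling the depth therefore divides the number of cells by $2^{(1+o(1))k}$. This factor is unbounded, but smaller than every positive power of $n$. The law persists for growing depths $s=o(k)$. For example, if $0<\beta<1$, then $n$ cells at depth 1 can simulate $n^{1-\beta+o(1)}$ cells at depth $(\log n)^\beta$, and no more.

The exchange works in one direction only. For one gene and fixed $s<t$, giving up depth cannot increase the number of cells by any constant factor with vanishing error (Theorem 1b).

**The exact simulation error.** Consider one gene at a fixed depth $t$, and a nearby design

$$m=n\big(1+(a+o(1))k^{-1/2}\big),\qquad s=t\big(1+(b+o(1))k^{-3/2}\big),$$

where $a,b$ are fixed and may have either sign. Theorem 1a gives

$$\delta\ \longrightarrow\ \operatorname{erf}\!\left(\frac14\Big[\int_0^1(a+bu)_+^2\,du\Big]^{1/2}\right).\tag{3}$$

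Adding only cells costs $\operatorname{erf}(a/4)$, and adding only reads costs $\operatorname{erf}\big(b/(4\sqrt3)\big)$. The scale $k^{-1/2}$ for cells is the one suggested by sample amplification<sup>9,10</sup>. Reads are harder to synthesize by a factor of $k$.

The formula has a simple reading. The empirical Bayes (EB) estimator of the $j$th moment in ref. 1 counts $j$-tuples of reads from the same cell, and the expected number of these is proportional to $nt^j$. Each order $j\le k$ at which the target has more tuples contributes the square of the logarithmic shortfall. A surplus at one order cannot compensate for a shortfall at another.

**Designs with the same budget.** Take one gene, depths of order one, and $ms=nt$ up to rounding. If $k^{-3/2}\ll\log(s/t)\ll1$, the deeper design simulates the shallower one with error tending to 0, while the error in the opposite direction tends to 1. In this asymptotic sense, every such design is dominated by a slightly deeper one of equal cost. If the depths differ by a constant factor, neither design simulates the other with vanishing error.

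**Optimal simulator.** The simulator that attains (3) keeps each cell with a probability that depends on its count. That probability involves the posterior version of the inactive probability of ref. 1, which we estimate from a small fraction of the cells. Histogram bins that remain too small are then rescaled (Methods).

## Discussion

These results complement the recommendation of about one read per cell. For a fixed number of genes with bounded expression, a design at depth 1 can replace one at any other fixed depth after its budget $B$ is raised to $B^{1+o(1)}$. Even so, for one gene, no fixed depth is best for all tasks at equal cost. This is consistent with task-specific optima: a relative change of depth that tends to zero barely affects a fixed moment, but it can matter for moments of order $k$.

The results are asymptotic and worst-case, and $k$ grows slowly, so they are not numerical prescriptions. They do not cover unknown size factors, the whole transcriptome, depths comparable to $k$ or larger, or unbounded expression laws such as the untruncated gamma distribution. When the target is shallower by a constant factor, we determine whether the deficiency vanishes but not its value.

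## Methods

**Model.** For $d$ genes, let $P$ be any probability measure on $\{x\in[0,\infty)^d:|x|\le1\}$, where $|x|=\sum_gx_g$. A cell has expression $X\sim P$ and conditionally independent counts $Y_g\sim\mathrm{Poi}(tX_g)$. Write $f_t=f_t^P$ for the law of $Y$. Define

$$\delta=\inf_T\sup_P\mathrm{TV}\big(Tf_t^{\otimes n},f_s^{\otimes m}\big),$$

where $T$ ranges over Markov kernels. Limits are taken as $n\to\infty$, and $m,s,t$ may depend on $n$.

**Comparison of designs.** Fix $\eta\in(0,1)$, let $k$ be given by (1), and put

$$\ell=\log\frac st,\qquad \lambda_j=\log\frac{ms^j}{nt^j},\qquad \Lambda_\pm=\sum_{0\le j\le(1\pm\eta)k}(\lambda_j)_+^2,\qquad \Psi(x)=\operatorname{erf}\frac{\sqrt x}{4}.$$

**Theorem 1.** (One gene) *Let $d=1$, and let $s,t$ stay in a fixed compact subset of $(0,\infty)$.*

*(a) If $\liminf s/t\ge1$, then $\Psi(\Lambda_-)-o(1)\le\delta\le\Psi(\Lambda_+)+o(1)$.*

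*(b) If $\limsup s/t<1$, then $\delta\to0$ if and only if $\limsup m/n\le1$.*

**Theorem 2.** (Exchange rate) *Fix $d$ and $t_0>0$. Suppose that $t_0\le t<s=o(k)$ and $k\ell/\log\log n\to\infty$. Then $\delta\to0$ if $m\le n(t/s)^{(1+\eta)k}$, and $\delta\to1$ if $m\ge n(t/s)^{(1-\eta)k}$.*

In the setting of (3), $\lambda_j=k^{-1/2}(a+bj/k+o(1))$. Thus $\Lambda_\pm$ are Riemann sums, and (3) follows on letting $\eta\downarrow0$. The statements about equal budgets follow from $\lambda_j=(j-1)\ell+O(1/n)$, applied in both directions.

**The EB simulator.** For one gene, let $\mu_j=nf_t(j)$ and $\nu_j=mf_s(j)$ be the expected histograms. Put $\epsilon=s/t-1$ and $w_j=\mathbb E[e^{-(s-t)X}\mid Y=j]$, where $Y$ is observed at depth $t$. Set $w_j=1$ if $\mu_j=0$. Expanding the exponential and using $X\le1$ gives

$$\nu_j=e^{\lambda_j}w_j\mu_j,\qquad w_j\mu_j=\sum_{i\ge0}(-\epsilon)^i\binom{j+i}{i}\mu_{j+i},\qquad \binom{j+i}{i}\mu_{j+i}\le\frac{t^i}{i!}\mu_j .\tag{4}$$

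The middle identity is that of Good and Toulmin<sup>11</sup>.

The simulator is used when $\ell\to0$. It is stated for Poisson numbers of cells, which Supplementary Note 5 shows is no restriction. Set

$$r=\max(|\ell|,k^{-3/2}),\qquad \gamma=r^{0.35},\qquad K=\lfloor(1+\eta)k\rfloor,\qquad \lambda_j'=\big(\lambda_j-2\log(1-\gamma)\big)_+ .$$

1. **Split.** Assign each cell independently to a main group with probability $1-\gamma$, or to pilot group $i\ge0$ with probability $\pi_i=\gamma2^{-i-1}$. Let $M_{j,i}$ be the number of cells in pilot group $i$ with count $j+i$.

2. **Estimate.** For $j\le K$, compute
$$Z_j=\sum_{i\ge1}(-\epsilon)^i\binom{j+i}{i}\frac{M_{j,i}}{\pi_i},\qquad \hat w_j=1+\frac{\pi_0Z_j}{M_{j,0}+1}.$$
Let $\tilde w_j$ be $\hat w_j$ clipped to $[1-\gamma,1+\gamma]$.

3. **Reject.** Keep each main-group cell with count $j$ with probability $e^{\lambda_j-\lambda_j'}\tilde w_j/(1-\gamma)$, which is at most 1. Let $N_j$ be the number kept.

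4. **Rescale.** If $N_j>0$, replace it by the integer nearest to $e^{\lambda_j'}(N_j+U_j)$, where the $U_j$ are independent and uniform on $(-\frac12,\frac12)$. Leave the bins above $K$ empty, and list the resulting counts in random order.

Step 2 is a ratio estimator in the style of Robbins<sup>13</sup>. Step 4 is a discrete version of amplification through a sufficient statistic<sup>10</sup>. The splitting in Step 1 makes different output bins independent.

## Supplementary Note 1: Preliminaries

Constants $C$ may depend on $\eta$, $d$ and the bounds assumed in each statement, but not on $n$ or $P$. Write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. This quantity is convex and subadditive over products, and $\mathrm{TV}^2\le H^2\le\chi^2$. We use five further facts.

**(F1)** By subsampling the output, $\delta$ is nondecreasing in $m$ and in $s$.

**(F2)** If $t_0\le t=o(k)$, then $k\to\infty$ and $k=o(\log n)$. Stirling's formula gives $t^j/j!=n^{-j/k+o(1)}$ uniformly for $j\le4k$. Also, $\mathbb P(\mathrm{Poi}(t)\ge j)\le t^j/j!$.

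**(F3)** We have $\mathrm{TV}(\mathrm{Bin}(n,p),\mathrm{Poi}(np))\le p$ (ref. 14). If $N\sim\mathrm{Poi}(a)$ and $U$ is an independent uniform variable on $(-\frac12,\frac12)$, then $\mathrm{TV}(N+U,\mathcal N(a,a))\le Ca^{-1/2}$ (ref. 15, Theorem 3.1).

**(F4)** Anderson's inequality<sup>16</sup> states that $\mathbb P(G+y\in\mathcal C)\le\mathbb P(G\in\mathcal C)$ for every centred Gaussian vector $G$, symmetric convex set $\mathcal C$ and vector $y$.

**(F5)** For a finite vector $x$, let $V(x)=\mathrm{TV}\big(\mathcal N(0,I),\mathcal N(0,\operatorname{diag}e^{x_j})\big)$. If $\|x\|_\infty\to0$ and $\|x\|_2$ is bounded, then $V(x)=\Psi(\|x\|_2^2)+o(1)$.

To see (F5), write the log likelihood ratio under the first law as $L=\frac12\sum_j[(1-e^{-x_j})G_j^2-x_j]$. Along a subsequence with $\|x\|_2^2\to\Lambda$, Lyapunov's theorem gives $L\Rightarrow\mathcal N(-\Lambda/4,\Lambda/2)$. Hence $V=\mathbb E(1-e^L)_+\to\Psi(\Lambda)$.

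## Supplementary Note 2: The upper bound in Theorem 2

We first bound how quickly deeper sequencing can separate two populations. The proof starts from the standard derivative formula for a $\chi^2$-type divergence along a Markov semigroup. Losses of a similar subpolynomial size occur between total variation and Hellinger distances of Gaussian mixtures<sup>17</sup>.

**Lemma 1.** *Let $t<s\le J$ with $J$ an integer, and let $\theta=(\sqrt J+\sqrt s)^2$. For all $d$, $P$ and $Q$,*

$$H^2(f_s^P,f_s^Q)\le2(s/t)^\theta\Big[H^2(f_t^P,f_t^Q)+\theta\ell\,\frac{t^J}{J!}\Big].$$

*Proof.* For $u\in[t,s]$, put $\bar f=(f_u^P+f_u^Q)/2$ and $\phi=(f_u^P-f_u^Q)/(2\bar f)$, with $0/0=0$. Let $F(u)=\sum_j\bar f(j)\phi(j)^2$. Then $|\phi|\le1$ and $H^2/2\le F\le H^2$.

Every Poisson mixture satisfies

$$u\,\partial_uf_u(j)=|j|f_u(j)-\sum_g(j_g+1)f_u(j+e_g),\qquad \sum_g(j_g+1)f_u(j+e_g)\le uf_u(j).$$

The Poisson tails justify termwise differentiation of $F$, and shifting an index gives

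$$uF'(u)=\sum_{j,g}(j_g+1)\bar f(j+e_g)\big(\phi(j+e_g)-\phi(j)\big)^2 .$$

By Minkowski's inequality,

$$\sqrt{uF'}\le\Big(\sum_j|j|\bar f(j)\phi(j)^2\Big)^{1/2}+\sqrt{uF}.$$

In the remaining sum, the terms with $|j|\le J$ contribute at most $JF$. The others contribute at most $u\,\mathbb P(\mathrm{Poi}(u)\ge J)\le Ju^J/J!$. Thus $uF'\le\theta(F+u^J/J!)$. Since $\theta\ge J$, it follows that $(u^{-\theta}F)'\le\theta t^{J-\theta}/(uJ!)$. Integrating from $t$ to $s$ proves the lemma. ∎

Take $J=\lceil(1+\eta/2)k\rceil$, so that $t^J/J!\le n^{-1-\eta/2+o(1)}$. The empirical count distribution $\hat f$ satisfies

$$\mathbb EH^2(\hat f,f_t)\le\sum_j\min\{1/n,\,2f_t(j)\}\le CJ^d/n .$$

Choose $\hat P$ to minimize $H(\hat f,f_t^{\hat P})$ to within $1/n$. The triangle inequality gives $\mathbb EH^2(f_t^{\hat P},f_t)\le CJ^d/n$. Output $m$ independent draws from $f_s^{\hat P}$.

Since $s=o(k)$, we have $\theta=(1+\eta/2+o(1))k$. If $m\le n(t/s)^{(1+\eta)k}$, Lemma 1 yields

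$$\delta^2\le m\sup_P\mathbb EH^2(f_s^{\hat P},f_s)\le CJ^de^{-(\eta/2-o(1))k\ell}.$$

This tends to zero, because $J\le\log n$ and $k\ell/\log\log n\to\infty$. ∎

## Supplementary Note 3: A general lower bound

We embed a Gaussian shift experiment by moving individual histogram bins. The final step, a wide Gaussian prior combined with Anderson's inequality, is the classical argument for Gaussian experiments<sup>6,10</sup>.

**Lemma 2.** *Let $d=1$, $\min(s,t)\ge t_0$ and $\max(s,t)=o(k)$. Let $S\subset\{1,\dots,\lfloor(1-\eta)k\rfloor\}$ be nonempty, with $0\le\lambda_j\le C$ on $S$. Put $J=\max S$ and $\tau=\log n$. Consider two cases:*

*(i) $|S|=1$ and $s\ge t$. Put $\rho=0$.*

*(ii) $s,t$ are bounded and $|\ell|\sqrt J\to0$. Put $\rho=C_0|\ell|\sqrt J$ for a sufficiently large constant $C_0$.*

*In either case, $\delta\ge V\big(((\lambda_j-\rho-\tau^{-2})_+)_{j\in S}\big)-o(1)$.*

*Proof.* **The populations.** Let $\bar s=\max(s,t)$, let $\bar k\ge k$ solve $\bar k\log(\bar k/\bar s)=\log n$, and put $D=\lceil3\bar k\rceil$. By (F2),

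$$D=o(\log n),\qquad \sum_{i\ge2\bar k}\bar s^{\,i}/i!\le n^{-2+o(1)}.\tag{5}$$

For any $y_0,\dots,y_D$ there is a polynomial $q$ with $\int_0^1x^jq(x)\,dx=y_j$ and $\sup_{[0,1]}|q|\le C^D\max|y_j|$. Indeed, expand $q$ in shifted Legendre polynomials. The $l$th one is bounded by 1, has squared norm $1/(2l+1)$, and has coefficients of absolute sum at most $6^l$.

Let $P_0$ have density $1/\tau$ on $(0,1]$ and its remaining mass at zero. Let $\mu_j^0,\nu_j^0,w_j^0$ refer to $P_0$, and put $c_j=\int_0^1x^je^{-tx}dx\ge e^{-t}/(j+1)$. By (F2) and (4), both $\mu_j^0$ and $\nu_j^0$ are at least $n^{\eta-o(1)}$ on $S$.

For $h\in\mathbb R^S$ with $\|h\|_\infty\le\tau^2$, choose $q_h$ with moments $y_j=c_jh_j/\sqrt{\mu_j^0}$ for $j\in S$, and $y_j=0$ for the other $j\le D$. For large $n$, we have $|e^{tx}q_h(x)|\le n^{-\eta/3}$ on $[0,1]$. Let $P_h$ have density $(1+e^{tx}q_h(x))/\tau$ on $(0,1]$ and its remaining mass at zero. Then

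$$\mu_j(h)=\mu_j^0+h_j\sqrt{\mu_j^0}\quad(j\in S),\qquad \mu_j(h)=\mu_j^0\quad(1\le j\le D,\ j\notin S).$$

Moreover, $\mu_j(h)/\mu_j^0$ and $\nu_j(h)/\nu_j^0$ are $1+O(n^{-\eta/3})$ for every $j\ge1$.

**Reduction to Gaussian experiments.** At any depth, a cell has a nonzero count with probability at most $2/\tau$. By (F3), the histogram of nonzero counts in either experiment is therefore within $2/\tau$ in total variation of independent Poisson variables.

In the source, the bins above $D$ are empty with probability $1-o(1)$, and the other bins outside $S$ do not depend on $h$. The normal approximation in (F3) now shows that the source can be simulated from $G\sim\mathcal N(h,I)$ with error $o(1)$, uniformly in $h$.

In the target, add uniform jitter to each bin $j\in S$, subtract $\nu_j^0$, and divide by $\sqrt{\nu_j^0}$. The result is within $o(1)$ of $\mathcal N(Ah,I)$, where, by (4),

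$$A=\operatorname{diag}\Big(\sqrt{e^{\lambda_j}/w_j^0}\Big)(I+\Gamma),\qquad \Gamma_{j,j+i}=(-\epsilon)^i\binom{j+i}{i}\sqrt{\frac{\mu_{j+i}^0}{\mu_j^0}}\quad(i\ge1),$$

and the other entries of the $S\times S$ matrix $\Gamma$ are zero. We have omitted the terms with $j+i>D$. By (4) and (5), they contribute at most $n^{-1+o(1)}$ to $\nu_j(h)-\nu_j^0$.

In case (i), $\Gamma=0$ and $w_j^0\le1$. In case (ii), (4) and $\binom{j+i}{i}\le J^i/i!$ give $|\Gamma_{j,j+i}|\le(|\epsilon|\sqrt{tJ})^i/i!$. Summing over the diagonals gives $\|\Gamma\|\le e^{|\epsilon|\sqrt{tJ}}-1$, and also $w_j^0\le e^{|s-t|}$. In both cases,

$$AA^{\mathsf T}\succeq\operatorname{diag}(e^{\lambda_j-\rho}).$$

**The Gaussian bound.** Composing these maps with a nearly optimal simulator gives a kernel $G\mapsto W$. For $\|h\|_\infty\le\tau^2$, the law of $W$ is within $\delta+o(1)$ of $\mathcal N(Ah,I)$.

Draw $h\sim\mathcal N(0,\tau^2I)$, which lies in this box with probability $1-o(1)$. Given $(G,W)$, the vector $h$ is Gaussian with covariance $(1+\tau^{-2})^{-1}I$. Conditionally, $Ah$ is therefore the sum of an $\mathcal N(0,\Sigma)$ vector and an independent vector, where $\Sigma=\operatorname{diag}(e^{\lambda_j-\rho-\tau^{-2}})$. For every symmetric convex $\mathcal C$, (F4) gives

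$$\mathcal N(0,I)(\mathcal C)-\delta-o(1)\le\mathbb P(W-Ah\in\mathcal C)\le\mathcal N(0,\Sigma)(\mathcal C).$$

Consider only the coordinates with $\Sigma_{jj}>1$, and let $\mathcal C$ be the set on which their density under $\mathcal N(0,I)$ is at least their density under $\mathcal N(0,\Sigma)$. This set is a cylinder over a centred ellipsoid, and it attains the stated total variation distance. ∎

**The lower bound in Theorem 2.** Restricting to populations that express only the first gene reduces the problem to $d=1$. Let $J=\lfloor(1-\eta/2)k\rfloor$. If $m\ge n(t/s)^{(1-\eta)k}$, then $\lambda_J\to\infty$.

Fix $L>0$, and use (F1) to decrease $m$ to $\lfloor e^Ln(t/s)^J\rfloor$. This number tends to infinity, since $n(t/s)^k=(k/s)^k$, and so $\lambda_J\to L$. Lemma 2(i), with $\eta/2$ in place of $\eta$, gives

$$\liminf\delta\ge\mathrm{TV}\big(\mathcal N(0,1),\mathcal N(0,e^L)\big).$$

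Letting $L\to\infty$ completes the proof of Theorem 2. ∎

## Supplementary Note 4: Reductions and the lower bound in Theorem 1a

It suffices to argue along subsequences. Suppose first that $\ell>k^{-0.96}$, so that Theorem 2 applies. If $\Lambda_->0$, then $m>n(t/s)^{(1-\eta)k}$ and $\delta\to1$. If $\Lambda_+$ is bounded, then $\lambda_K\le C$, so eventually $m\le n(t/s)^{(1+\eta/2)k}$ and $\delta\to0$. The lower bound is trivial when $\Lambda_-=0$, and the upper bound is trivial when $\Lambda_+\to\infty$.

We may therefore assume, here and in Note 5, that $\ell\le k^{-0.96}$. Since $\liminf\ell\ge0$, both $\ell$ and $r$ tend to zero.

If either sum $\Lambda_\pm$ is bounded, then within its range of summation

$$\#\{j:\lambda_j>0\}\le Cr^{-2/3},\qquad \max_j\lambda_j\le Cr^{1/3}.\tag{6}$$

For the first bound, $N$ positive terms of an arithmetic progression with step $\ell$ have squares summing to at least $\ell^2(N-1)^3/3$, and also $N\le2k+1$. For the second, the largest $\lfloor(1-\eta)r^{-2/3}\rfloor$ terms all lie within $r^{1/3}$ of the maximum.

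For the lower bound, we may assume that $\Lambda_-$ is bounded. Otherwise, use (F1) to decrease $m$ until $\Lambda_-\to L$, and let $L\to\infty$ afterwards. Rounding $m$ is harmless, since $\Lambda_->0$ implies $m\ge ne^{-k\ell_+}=n^{1-o(1)}$.

Let $S=\{1\le j\le(1-\eta)k:\lambda_j>0\}$. Omitting $j=0$ changes $\Lambda_-$ by $o(1)$, so we may assume that $S$ is nonempty. Put $J=\max S$.

- If $\ell\le0$, then $J=|S|$, and (6) gives $|\ell|\sqrt{J|S|}\le Cr^{1/3}$.
- If $\ell>0$, then $r\le k^{-0.96}$, and (6) gives $\ell\sqrt{J|S|}\le Cr^{2/3}\sqrt k\le Ck^{-0.14}$.

Thus Lemma 2(ii) applies, and $(\rho+\tau^{-2})\sqrt{|S|}\to0$. By (6) and (F5), $\delta\ge\Psi(\Lambda_-)-o(1)$. ∎

## Supplementary Note 5: The upper bound in Theorem 1a

The pilot estimates are nearly unbiased. The following lemma shows that their fluctuations then matter only at second order.

**Lemma 3.** *Let $a\ge1$. Suppose that, given a random variable $\zeta$, a count $N$ has law $\mathrm{Poi}(a+\sqrt a\,\zeta)$ whenever $|\zeta|\le1$. Then*

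$$H^2(N,\mathrm{Poi}(a))\le C\big((\mathbb E\zeta)^2+\mathbb E\zeta^4\big).$$

*Proof.* We may assume $\mathbb E\zeta^4\le1/2$. The event $|\zeta|>1$ has probability at most $\mathbb E\zeta^4$, so by convexity it suffices to condition on its complement. Let $\zeta_1,\zeta_2$ be independent copies of $\zeta$ under this conditioning. The $\chi^2$ divergence of the conditional mixture from $\mathrm{Poi}(a)$ is

$$\mathbb Ee^{\zeta_1\zeta_2}-1\le(\mathbb E\zeta_1)^2+(\mathbb E\zeta_1^2)^2 .$$

Finally, $|\mathbb E\zeta_1|\le2(|\mathbb E\zeta|+\mathbb E\zeta^4)$ and $(\mathbb E\zeta_1^2)^2\le4\,\mathbb E\zeta^4$. ∎

**Poissonization.** We may assume that $\Lambda_+$ is bounded. If $\lambda_j<0$ for all $j\le K$, increase $m$ to the first integer at which this fails. We then always have $m\ge n^{1-o(1)}$, and $\Lambda_+$ has changed by $o(1)$.

With probability $1-o(1)$, the source contains a subsample of size $\mathrm{Poi}(n-n^{2/3})$, and an output of size $\mathrm{Poi}(m+m^{2/3})$ contains $m$ cells. These replacements change each $\lambda_j$ by at most $n^{-1/3+o(1)}$. We may therefore take the two histograms to consist of independent $\mathrm{Poi}(\mu_j)$ and $\mathrm{Poi}(\nu_j)$ variables.

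The target bins above $K$ can be ignored, because (6) and (F2) give

$$\sum_{j>K}\nu_j\le e^{\lambda_{K+1}}\frac{nt^{K+1}}{(K+1)!}\le n^{-\eta+o(1)}.$$

Put $a_j=e^{-\lambda_j'}\nu_j$. Since $|w_j-1|\le Cr=o(\gamma)$, we have $a_j\le\mu_j$. Since $\nu_{j+1}\le s\nu_j/(j+1)$, we also have

$$a_{j+1}\le\frac{2s}{j+1}\,a_j .\tag{7}$$

After a bounded number of initial terms, the $a_j$ therefore fall by at least half at each step.

**The rejection step.** We show that $(N_j)_{j\le K}$ is within $o(1)$ of independent $\mathrm{Poi}(a_j)$ variables. The $N_j$ are independent, because they use disjoint sets of pairs (group, count). Given the pilot groups, $N_j\sim\mathrm{Poi}(a_j\tilde w_j/w_j)$. Bins with $\mu_j=0$ are exact and can be ignored.

Let $\beta=\gamma\mu_j/2$ and $R=\beta/(M_{j,0}+1)$. The variable $R$ is independent of $Z_j$ and satisfies

$$\mathbb ER=1-e^{-\beta},\qquad \mathbb ER^p\le p!\quad(p\in\mathbb N),\qquad \mathbb E(R-1)^p\le C\beta^{-p/2}\quad(p=2,4).$$

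The second bound follows from $(M+1)^{-p}\le p!/((M+1)\cdots(M+p))$. The third is trivial for $\beta<1$. For $\beta\ge1$, apply Cauchy–Schwarz to $R-1=R(\beta-M_{j,0}-1)/\beta$.

By (4), $\mathbb EZ_j=(w_j-1)\mu_j$. For $p=2,4$, use (4) and $\binom{j+i}{i}\le(j+1)^i$ to bound the $p$th cumulant of $Z_j$:

$$\kappa_p=\sum_{i\ge1}\epsilon^{pi}\binom{j+i}{i}^p\frac{\mu_{j+i}}{\pi_i^{p-1}}\le\mu_j\Big(\frac2\gamma\Big)^{p-1}\Big(e^{t\epsilon^p(2j+2)^{p-1}}-1\Big).\tag{8}$$

The standardized error $\zeta_j=\sqrt{a_j}\,(\hat w_j/w_j-1)$ decomposes as

$$\zeta_j=\frac{\sqrt{a_j/\mu_j}}{w_j}\Big[R\,\frac{Z_j-\mathbb EZ_j}{\sqrt{\mu_j}}+(w_j-1)\sqrt{\mu_j}\,(R-1)\Big].\tag{9}$$

Clipping moves $\hat w_j$ no farther from $w_j$, and it ensures $|\tilde w_j/w_j-1|\le1$. Convexity and the bound $H^2(\mathrm{Poi}(x),\mathrm{Poi}(a))\le(x-a)^2/a$ therefore give

$$H_j^2:=H^2(N_j,\mathrm{Poi}(a_j))\le\min\{\mathbb E\zeta_j^2,\ a_j\}.\tag{10}$$

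Put $K'=r^{-1.05}$ and $v=r^2K'/\gamma=r^{0.6}$. For $j\le K'$, the exponents in (8) tend to zero. Hence $\kappa_2\le C\mu_jv$ and $\kappa_4\le C\mu_jv^2r^{-1.4}$. Equation (9) then yields

$$(\mathbb E\zeta_j)^2\le Cr^2/\gamma\le Cv^2,\qquad \mathbb E\zeta_j^2\le Cv,\qquad \mathbb E\zeta_j^4\le Cv^2\big(1+r^{-1.4}/\mu_j\big).$$

We sum $H_j^2$ over three classes of bins.

- **Bins with $j\le K'$ and $a_j\ge r^{-2}$.** If $|\zeta_j|\le1$, then $|\hat w_j-1|\le Cr$, so no clipping occurs. Lemma 3 gives $H_j^2\le Cv^2$. The total is at most $CK'v^2=Cr^{0.15}$.

- **Bins with $j\le K'$ and $a_j<r^{-2}$.** By (7), only $O(\log(1/r))$ of these have $a_j\ge v$, and the remaining $a_j$ sum to $O(v)$. By (10), the total is $O(v\log(1/r))$.

- **Bins with $K'<j\le K$.** For large $n$ these exist only if $r>k^{-0.96}$, which forces $\ell=-r$. Then $a_j/\mu_j\le Ce^{-rj}$, and (8)–(10) give $H_j^2\le C\gamma^{-1}e^{-rj/2}$. The total is at most $C(\gamma r)^{-1}\exp(-r^{-0.05}/2)$.

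All three totals tend to zero uniformly in $P$, as required.

**The rescaling step.** We may now assume that the $N_j$ are independent $\mathrm{Poi}(a_j)$ variables. By (6), $\lambda_j'\le Cr^{1/3}$.

Step 4 changes $N_j$ with probability at most $C\lambda_j'\,\mathbb EN_j$. Also, $\mathrm{TV}(\mathrm{Poi}(a_j),\mathrm{Poi}(\nu_j))\le C\lambda_j'a_j$. By (7), the bins with $a_j\le r^{-1/6}$ therefore contribute $O(r^{1/6})$ in total.

For each remaining bin, (F3) shows that the output is within $Ca_j^{-1/2}$ of a rounded $\mathcal N(\nu_j,e^{\lambda_j'}\nu_j)$ variable. The target is equally close to a rounded $\mathcal N(\nu_j,\nu_j)$ variable. By (7), these errors sum to $O(r^{1/12})$. Since rounding and discarding coordinates cannot increase total variation,

$$\delta\le V\big((\lambda_j')_{j\le K}\big)+o(1).$$

Finally, $0\le\lambda_j'-(\lambda_j)_+\le3\gamma$. The number of positive $\lambda_j'$ is at most

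$$Cr^{-2/3}+\min\{3\gamma/|\ell|,K\}+1\le Cr^{-2/3}.$$

Thus $\|\lambda'\|_2\le\sqrt{\Lambda_+}+Cr^{0.35-1/3}$, and (F5) gives $\delta\le\Psi(\Lambda_+)+o(1)$. ∎

## Supplementary Note 6: Proof of Theorem 1b

Suppose that $\limsup m/n\le1$, so that $\alpha=(\log(m/n))_+\to0$. For the target depth $s'=te^{-\alpha}$, we have $\Lambda_+=\alpha^2\to0$. Eventually $s'\ge s$, so Theorem 1a and (F1) give $\delta\to0$.

Conversely, suppose that $\delta\to0$ and $\limsup m/n>1$. After passing to a subsequence and decreasing $m$, we may assume that $m/n\to c\in(1,\infty)$ and that the depths converge. Denote their limits again by $s<t$.

Take simulators whose errors tend to zero. On an all-zero input, they must produce an all-zero output with probability tending to 1. Now consider an input with exactly one nonzero count, equal to $j$ and placed in a uniformly random position. Along a further subsequence, the probability of a nonzero output converges to some $b_j\in[0,1]$ for every $j\ge1$.

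Let $P$ put mass $z/n$ at $x\in(0,1]$ and the rest at zero. Equating the limiting probabilities of a nonzero target and a nonzero output gives

$$1-\exp\big(-cz(1-e^{-sx})\big)=z\sum_{j\ge1}b_je^{-tx}\frac{(tx)^j}{j!}+O(z^2).$$

Dividing by $z$ and letting $z\downarrow0$ gives

$$\sum_{j\ge1}b_j\frac{(tx)^j}{j!}=c\big(e^{tx}-e^{(t-s)x}\big),\qquad 0<x\le1 .$$

Comparing coefficients shows that $b_j=c\big(1-(1-s/t)^j\big)$. This exceeds 1 for large $j$, which is a contradiction. ∎
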